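\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[A robust version of the Zenga curve]{A robust version of the Zenga curve that determines the distribution and respects the Lorenz order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quantile versions of the Zenga and $D$ curves need no moments and resist outliers. We show that they do not determine the distribution up to scale, and that their ordering does not imply the Lorenz ordering. For the Zenga curve both defects persist when the median is replaced by any M-functional with a smooth bounded score of positive slope. We then remove both defects by comparing the arithmetic mean of the poor with the harmonic mean of the rich. The resulting curve exists for every distribution on the positive half-line and has an explicit inverse and an explicit range. Its ordering is equivalent to the Lorenz ordering of utilities for all utility functions with relative risk aversion between $0$ and $2$. In its Lorenz form the curve is convex and $1$-Lipschitz in the Kolmogorov distance, which gives finite-sample confidence bands for all distributions.
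\end{abstract}

\maketitle

\section{Introduction}

The Lorenz curve and the Zenga curve \cite{Zenga} owe much of their standing to two facts. They determine the income distribution up to scale, and when the curves of two distributions do not cross, all relative inequality measures obeying the principle of transfers rank the distributions in the same way \cite{Atkinson}. However, they require a finite mean, and one large observation can change them completely \cite{CVF96,CVF02}. This has led to curves in which means are replaced by medians \cite{PS16,PS18,BGZ}. Jokiel-Rokita and Pi\k{a}tek \cite{JP} studied such versions of the Zenga curve and of the $D$ curve of \cite{DG}; see also \cite{Piatek,JP26}. They set aside the quantile Bonferroni curve because different distributions can share it.

This raises the question of whether a robust comparison of the poor with the rich can keep the two classical properties. We show that the curves retained in \cite{JP} keep neither, and that smoother robust substitutes for the mean do not help. Nevertheless, the answer is positive. Let $X$ be the income of a random person among the poorest fraction $p$, and let $Y$ be the income of an independently chosen person among the others. The curve
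\[
hZ(p)=E\Big(\frac{Y-X}{Y}\Big)
\]
always exists, is robust, determines the distribution up to scale, and orders two distributions with finite means only if the Lorenz curve orders them in the same way. We characterise its ordering exactly in terms of utility functions. Among all averages of a bounded, continuous and strictly increasing function of $X/Y$ whose ordering implies the Lorenz ordering, it is the one that orders the most pairs. To our knowledge this curve has not been studied before.

Section~\ref{s:curves} recalls the classical and quantile curves. Section~\ref{s:neg} contains the negative results. In Section~\ref{s:harm} we define the new curve, invert it and find its range. Its ordering is studied in Section~\ref{s:order} and its estimation in Section~\ref{s:est}. Examples are given in Section~\ref{s:ex}, and Section~\ref{s:end} concludes.

\section{Inequality curves and their quantile versions}\label{s:curves}

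Let $\mathcal F$ be the class of all distributions on $(0,\infty)$, identified with their distribution functions. For $F\in\mathcal F$ let $Q(p)=\inf\{x:F(x)\ge p\}$. If $V$ is uniform on $(0,1)$, the \emph{poor group} $F_p^-$ and the \emph{rich group} $F_p^+$ are the laws of $Q(pV)$ and $Q(p+(1-p)V)$. Objects belonging to a distribution $F_i$ carry the index $i$, and $\delta_x$ is the unit mass at $x$.

If the mean $\mu$ is finite, the Lorenz curve and the Gini index are
\[
L(p;Q)=\frac1\mu\int_0^pQ(u)\,du,\qquad GI(Q)=2\int_0^1[p-L(p;Q)]\,dp.
\]
The Zenga curve $Z(p;Q)$ is one minus the ratio of the means of $F_p^-$ and $F_p^+$. The $D$ curve compares $F_p^-$ with $F_{1-p}^+$ in the same way. We write $F_1\preceq_LF_2$ if $L(\cdot;Q_1)\ge L(\cdot;Q_2)$, so that $F_1$ is the more equal distribution. This is equivalent to $Z(\cdot;Q_1)\le Z(\cdot;Q_2)$.

Replacing means by medians gives the curves of \cite{JP},
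\[
qZ(p;Q)=1-\frac{Q(p/2)}{Q((1+p)/2)},\qquad qD(p;Q)=1-\frac{Q(p/2)}{Q(1-p/2)}.
\]

\begin{remark}\label{r:q}
Even together, $qZ$ and $qD$ determine no distribution with a positive continuous density on $(0,\infty)$ up to scale. Take a nonzero $C^1$ function $h$ with compact support in $(0,1/4)$ and extend it to an even function of period $1/2$. For small $\varepsilon$, the function $Qe^{\varepsilon h}$ is increasing. Since $h(u)=h(u+1/2)=h(1-u)$, it has the same two curves as $Q$.
\end{remark}

\section{Zenga curves based on robust measures of location}\label{s:neg}

By a \emph{measure of location} we mean a positive functional $S$ that is nondecreasing in the usual stochastic order and satisfies $S(\delta_x)=x$. For two such functionals put
\[
Z_{S,T}(p;Q)=1-\frac{S(F_p^-)}{T(F_p^+)},\qquad p\in(0,1).
\]
Means give $Z$ and medians give $qZ$. The link with the Lorenz order is lost as soon as $S$ resists large outliers.

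\begin{theorem}\label{t:neg1}
Suppose that $\sup_{M\ge1}S((1-\varepsilon)\delta_1+\varepsilon\delta_M)<\infty$ for some $\varepsilon\in(0,1)$. Then there are $F_1,F_2$ with $Z_{S,T}(\cdot;Q_1)\le Z_{S,T}(\cdot;Q_2)$ such that $GI(Q_2)<1-\varepsilon$, while $GI(Q_1)$ is arbitrarily close to $1$.
\end{theorem}

\begin{proof}
Let $K\ge1$ be the supremum. For $0<\eta<\varepsilon$ and $M>1$ take
\[
F_1=(1-\eta)\delta_1+\eta\delta_M,\qquad F_2=(1-\varepsilon)\delta_1+\varepsilon\delta_{KM}.
\]
For $p\le1-\varepsilon$ both poor groups are $\delta_1$, and $F_2$ has the stochastically larger rich group. For $p>1-\varepsilon$ the ratio $S/T$ is at most $K/(KM)$ under $F_2$ and at least $1/M$ under $F_1$. Thus the curves are ordered. The Gini index of a two-point law is the income share of the upper class minus its population share. Hence $GI(Q_2)<1-\varepsilon$, and $GI(Q_1)\to1-\eta$ as $M\to\infty$.
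\end{proof}

For the median any $\varepsilon<1/2$ is allowed, and $qD$ orders this pair in the same direction as $qZ$.

One might blame Remark~\ref{r:q} on the fact that the median ignores most incomes in a group. The next theorem concerns functionals that respond to every income. For a bounded $C^\infty$ function $\psi$ with $\psi(0)=0$ and $\psi'>0$, the \emph{M-functional with score $\psi$} assigns to $G\in\mathcal F$ the root $s$ of $\int\psi(\log(x/s))\,dG(x)=0$.

\begin{theorem}\label{t:neg2}
Let $S$ and $T$ be M-functionals with any such scores $\psi_1$ and $\psi_2$. There are two absolutely continuous distributions with compact support in $(0,\infty)$ that are not rescalings of each other and have the same curve $Z_{S,T}$.
\end{theorem}

\begin{proof}
For a bounded measurable function $g$ on $[0,1]$, not necessarily monotone, define $\ell$ and $r$ by
\begin{equation}\label{e:lr}
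\frac1p\int_0^p\psi_1(g(u)-\ell(p))\,du=0,\qquad
\frac1{1-p}\int_p^1\psi_2(g(u)-r(p))\,du=0,
\end{equation}
and put $z=r-\ell$. If $g=\log Q$, then $Z_{S,T}=1-e^{-z}$.

\emph{Step 1: a Jacobian changes sign.} Let $\tau_i=\psi_i(\infty)/[\psi_i(\infty)-\psi_i(-\infty)]\in(0,1)$. The equations $x=\tau_1y$ and $y=x+\tau_2(1-x)$ have a solution with $0<x<y<1$. Take $p_2=(x+y)/2$, $p_1$ slightly below $x$, and $p_3$ slightly above $y$. Then
\begin{equation}\label{e:ranks}
\tau_1p_2<p_1<\tau_1p_3<p_2<p_1+\tau_2(1-p_1)<p_3<p_2+\tau_2(1-p_2).
\end{equation}
For $\xi\in\mathbb R^3$ let $g_\xi=\sum_j\xi_j\mathbf 1_{(p_j,1]}$, and let $f(\xi)=(z(p_1),z(p_2),z(p_3))$ be computed for $g_\xi$. The map $f$ is smooth. At $\xi=0$ the derivatives of $\ell$ and $r$ are ordinary group averages, so
\[
\frac{\partial f_k}{\partial\xi_j}(0)=\frac{\min(p_j,p_k)-p_jp_k}{p_k(1-p_k)}.
\]
The numerators form a covariance matrix of the Brownian bridge. Hence $\det Df>0$ near $0$.

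Suppose that a group has a fraction $\pi^-<\tau_i$ of its mass strictly below some level and a fraction $\pi^+>\tau_i$ at or below it. Then the root for the score $\psi_i$ lies within a distance of this level that depends only on $\psi_i$ and $\pi^\pm$. Indeed, $\pi^+\psi_i(-K)+(1-\pi^+)\psi_i(\infty)<0$ for large $K$, and similarly on the other side. By \eqref{e:ranks}, it follows that
\[
f(\xi)=(\xi_1+\xi_2,\ \xi_1+\xi_2+\xi_3,\ \xi_2+\xi_3)+O(1)
\]
uniformly on $(0,\infty)^3$. The linear part has determinant $-1$. On a sufficiently large ball in $(0,\infty)^3$, the map $f$ therefore has Brouwer degree $-1$ over the image of the centre under the linear part. So $\det Df<0$ at some point of the ball. We obtain a segment $\xi(t)$, $t\in[0,1]$, in $(0,\infty)^3$ with
\begin{equation}\label{e:sign}
\det Df(\xi(0))>0>\det Df(\xi(1)).
\end{equation}

\emph{Step 2: the remaining ordinates.} The points $p_j$ cut $[0,1]$ into four intervals. Let $\mathcal X$ be the Banach space of functions that are $C^1$ up to the ends of each interval. Let $\mathcal Y$ be the space of continuous $\varphi$ with $\varphi'\in\mathcal X$ and $\varphi(0)=\varphi(1)=0$, and let $\mathcal Y_0$ consist of those $\varphi\in\mathcal Y$ that vanish at all $p_j$.

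The first expression in \eqref{e:lr} is a smooth map of $(g,\ell)\in\mathcal X^2$ into $\mathcal X$; on the first interval write it as $\int_0^1\psi_1(g(pu)-\ell(p))\,du$. Its derivative in $\ell$ is multiplication by $-a$, where
\[
a(p)=\frac1p\int_0^p\psi_1'(g(u)-\ell(p))\,du>0.
\]
By the implicit function theorem, $\ell$ and $a$ depend smoothly on $g$ in $\mathcal X$. The same holds for $r$ and the analogous function $b$. Both $\ell$ and $r$ are continuous in $p$, and differentiating \eqref{e:lr} gives
\[
(p\ell)'=\ell+\psi_1(g-\ell)/a,\qquad ((1-p)r)'=-r-\psi_2(g-r)/b.
\]
Thus $\Phi(g)=p(1-p)z(p)$ is a smooth map from $\mathcal X$ to $\mathcal Y$.

If $g=g_\xi$ and $\varphi\in\mathcal Y_0$, then $\varphi'$ has integral zero over each interval on which $g$ is constant. Linearising \eqref{e:lr}, we get
\begin{equation}\label{e:block}
D\Phi(g_\xi)[\varphi']=-\Big[\frac{(1-p)\psi_1'(g_\xi-\ell)}a+\frac{p\,\psi_2'(g_\xi-r)}b\Big]\varphi .
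\end{equation}
The bracket is positive and smooth up to the ends of each interval. Multiplication by it is an automorphism of $\mathcal Y_0$.

For $g=g_\xi+\varphi'$ with $\varphi\in\mathcal Y_0$, put $\Phi_1(\xi,\varphi)=(z(p_k))_{k\le3}$. Let $\Phi_2(\xi,\varphi)\in\mathcal Y_0$ be $\Phi(g)$ minus its polygonal interpolant at $0,p_1,p_2,p_3,1$. The pair $(\Phi_1,\Phi_2)$ determines $z$. By \eqref{e:block}, at $\varphi=0$ we have $\partial_\varphi\Phi_1=0$, the operator $\partial_\varphi\Phi_2$ is invertible, and $\partial_\xi\Phi_1=Df$.

\emph{Step 3: two solutions.} Let $\varphi_0\in\mathcal Y_0$ satisfy $\varphi_0''=\eta>0$ on each interval. For small $\eta$ and all $t$, the function $g_{\xi(t)}+\varphi_0'$ has positive slopes and jumps, and $\partial_\varphi\Phi_2$ is invertible at $(\xi(t),\varphi_0)$. Moreover, the matrices
\[
J_t=\big[\partial_\xi\Phi_1-\partial_\varphi\Phi_1(\partial_\varphi\Phi_2)^{-1}\partial_\xi\Phi_2\big](\xi(t),\varphi_0)
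\]
satisfy $\det J_0>0>\det J_1$ by \eqref{e:sign}. The implicit function theorem and the compactness of $[0,1]$ give $\rho>0$ and a smooth map $\varphi(t,x)$, $x\in\mathbb R^3$, $|x|\le\rho$, with
\[
\varphi(t,0)=\varphi_0,\qquad \Phi_2(\xi(t)+x,\varphi(t,x))=\Phi_2(\xi(t),\varphi_0).
\]
For small $\rho$, all functions $g_{t,x}=g_{\xi(t)+x}+\varphi(t,x)'$ have positive slopes and jumps. Put
\[
f_t(x)=\Phi_1(\xi(t)+x,\varphi(t,x))-\Phi_1(\xi(t),\varphi_0).
\]
Then $f_t(0)=0$ and $Df_t(0)=J_t$. If $0$ were the only zero of every $f_t$ in the closed ball, the degrees of $f_0$ and $f_1$ would agree. But they would be $1$ and $-1$. Hence $f_t(x)=0$ for some $t$ and some $x\ne0$.

The quantile functions $\exp g_{t,x}$ and $\exp g_{t,0}$ have the same curve. They are not proportional, because the averages of $g_{t,x}-g_{t,0}$ over the four intervals are the four values of $g_x$, which are not all equal.
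\end{proof}

Step 3 is the classical argument that a change of topological index forces bifurcation \cite{Kras}.

\section{Harmonic version of the Zenga and Lorenz curves}\label{s:harm}

A robust curve does not need robust ingredients. Incomes in the poor group are bounded above by $Q(p)$, so large outliers do not reach their arithmetic mean. Incomes in the rich group are bounded below by $Q(p)$, which protects their harmonic mean in the same way. For $F\in\mathcal F$ and $p\in(0,1)$ denote
\[
A(p)=\int_0^pQ(u)\,du,\qquad H(p)=\int_p^1\frac{dv}{Q(v)},\qquad c(p)=A(p)H(p).
\]
Since $A(p)\le pQ(p)$ and $H(p)\le(1-p)/Q(p)$, we have $0<c(p)\le p(1-p)$. Put $c(0)=c(1)=0$. We define the \emph{harmonic Zenga curve} and the \emph{harmonic Lorenz curve} by
\[
hZ(p;Q)=1-\frac{c(p)}{p(1-p)},\qquad hL(p;Q)=p^2+c(p)=p-p(1-p)\,hZ(p;Q).
\]
Thus $hZ=Z_{S,T}$ with $S$ the arithmetic and $T$ the harmonic mean. Equivalently, $hZ(p;Q)=E[(Y-X)/Y]$ for independent $X\sim F_p^-$ and $Y\sim F_p^+$. Both curves are scale invariant. Perfect equality corresponds to $hZ=0$ and $hL(p)=p$.

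Let $\mathcal L$ be the set of convex functions $\Lambda$ on $[0,1]$ with $\Lambda(0)=0$, $\Lambda(1)=1$ and $\Lambda(p)>p^2$ on $(0,1)$. In this section primes denote left derivatives.

\begin{theorem}\label{t:bij}
The map $F\mapsto hL(\cdot;Q)$ is a bijection from $\mathcal F$ modulo scale onto $\mathcal L$. With $c(p)=hL(p;Q)-p^2$, its inverse is
\begin{equation}\label{e:inv}
Q(p)=\mathrm{const}\cdot\gamma(p)\exp\int_{1/2}^p\gamma(u)\,du,\qquad
\gamma=\frac{c'+\sqrt{(c')^2+4c}}{2c}.
\end{equation}
Moreover, for $F_n,F\in\mathcal F$, we have $hL(\cdot;Q_n)\to hL(\cdot;Q)$ uniformly if and only if suitable rescalings of $F_n$ converge weakly to $F$.
\end{theorem}

\begin{proof}
We have $c'=QH-A/Q$. Define the increasing function
\begin{equation}\label{e:k}
k(x)=x\quad(0<x\le1),\qquad k(x)=2-1/x\quad(x\ge1).
\end{equation}
Splitting the integral below at $u=p$, we see that
\begin{equation}\label{e:slope}
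hL'(p;Q)=2p+Q(p)H(p)-\frac{A(p)}{Q(p)}=\int_0^1k\Big(\frac{Q(p)}{Q(u)}\Big)du.
\end{equation}
This is nondecreasing in $p$, so $hL\in\mathcal L$. The function $\gamma=Q/A=(\log A)'$ satisfies $c'=c\gamma-1/\gamma$. Taking the positive root of this equation gives \eqref{e:inv}, and hence injectivity.

Conversely, let $\Lambda\in\mathcal L$ and $c(p)=\Lambda(p)-p^2$. Define $\gamma$ by \eqref{e:inv} and put
\[
A(p)=\exp\int_{1/2}^p\gamma(u)\,du,\qquad Q=\gamma A,\qquad H=c/A.
\]
On compact subsets of $(0,1)$, the functions $A$ and $H$ are Lipschitz, and $Q$ is left-continuous, of bounded variation and bounded away from zero. We have $A'=Q$ and $H'=(c'-c\gamma)/A=-1/Q$. Therefore $\Lambda'=2p+QH-A/Q$. Differentiating in the sense of measures, we obtain
\[
d\Lambda'(p)=\Big[H(p)+\frac{A(p)}{Q(p)Q(p+)}\Big]dQ(p).
\]
Since $\Lambda$ is convex, $Q$ is nondecreasing, so it is the quantile function of some $F\in\mathcal F$. Next, $AH=c\le p(1-p)$, where $A$ increases and $H$ decreases. Hence $A(0+)=0$ and $H(1-)=0$. Thus $A$ and $H$ are the integrals associated with $Q$, and $hL(\cdot;Q)=\Lambda$.

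If $F_n\to F$ weakly, then $Q_n\to Q$ almost everywhere, and $c_n\to c$ pointwise by bounded convergence. Nondecreasing functions that converge to a continuous limit on $[0,1]$ converge uniformly, so the curves do. Conversely, if the convex curves converge, their derivatives converge almost everywhere and are locally bounded. Then \eqref{e:inv} gives convergence of the rescaled quantile functions almost everywhere.
\end{proof}

Unlike the quantile Lorenz curves of \cite{PS16}, the curve $hL$ is always convex. Formula \eqref{e:slope} also links it with paired comparisons. If income $x$ beats income $y$ with probability $k(x/y)/2$, then $hL$ is the ordinary Lorenz curve of the winning probabilities, and $hL(p)\ge p^2$ is Landau's condition on tournament scores \cite{Landau}. Theorem~\ref{t:bij} is thus an explicitly solvable analogue of Zermelo's theorem for the Bradley--Terry model \cite{Zermelo}; see also \cite{AK}.

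\section{Properties of the ordering defined by the harmonic curves}\label{s:order}

We write $F_1\preceq_hF_2$ if $hZ(\cdot;Q_1)\le hZ(\cdot;Q_2)$, that is, if $c_1\ge c_2$. We shall compare this with other ways of averaging the ratio of a poor to a rich income. Let $\mathcal K$ be the class of bounded, continuous, strictly increasing functions on $(0,1]$. For $\kappa\in\mathcal K$ put
\[
C_\kappa(p;Q)=\int_0^p\!\!\int_p^1\kappa\Big(\frac{Q(u)}{Q(v)}\Big)dv\,du,
\]
and write $F_1\preceq_\kappa F_2$ if $C_\kappa(\cdot;Q_1)\ge C_\kappa(\cdot;Q_2)$. The choice $\kappa(x)=x$ gives $\preceq_h$.

\begin{lemma}\label{l:touch}
Let $F_1,F_2\in\mathcal F$. Let $w>0$ be nonincreasing on $(0,1)$, with $wQ_1Q_2$ nondecreasing, and put $d=(Q_2-Q_1)w$. Suppose that for some $s\in(0,1)$
\[
0<\int_0^sd(u)\,du<\infty,\qquad -\infty\le\int_s^1d(u)\,du<0.
\]
Then there is $t\in(0,1)$ such that $C_\kappa(t;Q_2)>C_\kappa(t;Q_1)$ for every convex $\kappa\in\mathcal K$.
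\end{lemma}

\begin{proof}
The function $\Gamma(p)=\int_0^pd(u)\,du$ is continuous on $[0,1)$, and $\Gamma(s)$ exceeds both $\Gamma(0)$ and $\Gamma(1-)$. So $\Gamma$ attains a positive maximum at some $t\in(0,1)$.

For $y>0$, the set $\{u<t:1/w(u)>y\}$ is an interval with ends $u_y$ and $t$, where $u_y=t$ if the set is empty. Writing $1/w$ as the integral of the indicators of these sets, we get
\begin{equation}\label{e:low}
\int_u^t(Q_2-Q_1)=\int_0^\infty\big[\Gamma(t)-\Gamma(\max(u,u_y))\big]dy\ge0,\qquad 0\le u\le t.
\end{equation}
The inequality is strict for $u=0$, because $u_y\to0$ as $y\to0$. The same argument with the nonincreasing function $1/(wQ_1Q_2)$ gives
\begin{equation}\label{e:up}
\int_t^v\Big(\frac1{Q_2}-\frac1{Q_1}\Big)\ge0,\qquad t\le v\le1.
\end{equation}

Let $X_i$ and $Y_i$ be independent draws from the poor and rich groups of $F_i$ at $t$. For $a\ge0$,
\[
t\,E(X_i-a)_+=\max_{0\le u\le t}\int_u^t(Q_i-a).
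\]
Hence \eqref{e:low} yields $E(X_1-a)_+\le E(X_2-a)_+$. Likewise, \eqref{e:up} yields $E(1/Y_1-a)_+\le E(1/Y_2-a)_+$. Conditioning on one factor at a time, we obtain
\[
E(X_1/Y_1-a)_+\le E(X_2/Y_2-a)_+,\qquad a\ge0.
\]
This is strict for $a=0$, and so for all small $a$. A convex $\kappa\in\mathcal K$ has the form $\kappa(0+)+\int_{[0,1)}(x-a)_+\,\nu(da)$ with a positive measure $\nu$. Since $\kappa$ is strictly increasing, $\nu$ charges every interval $[0,a)$. Integration with respect to $\nu$ ends the proof.
\end{proof}

Let $\mathcal U$ be the class of $C^1$ functions $U$ on $(0,\infty)$ such that $U'$ is positive and nonincreasing and $x^2U'(x)$ is nondecreasing. For twice differentiable $U$ with $U'>0$, this says that the relative risk aversion satisfies
\[
0\le-\frac{xU''(x)}{U'(x)}\le2.
\]
The class contains $x$, $\log x$ and $-1/x$. Classes of utilities with two-sided bounds on risk aversion go back to Meyer \cite{Meyer}, who used them to compare expected utilities. Here the expected utilities are made equal, and we compare how they are shared.

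\begin{theorem}\label{t:util}
For $X_1\sim F_1$ and $X_2\sim F_2$ with $F_1,F_2\in\mathcal F$, the following are equivalent.
\begin{enumerate}
\item[(i)] $F_1\preceq_hF_2$.
\item[(ii)] Whenever $U\in\mathcal U$ and $\lambda>0$ are such that $U(X_1)$ and $U(\lambda X_2)$ have the same finite mean,
\[
\int_0^pU(Q_1(u))\,du\ge\int_0^pU(\lambda Q_2(u))\,du\qquad\text{for all }p\in(0,1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (ii) fails at $p=s$. By scale invariance we may take $\lambda=1$. Put
\[
w=\frac{U(Q_2)-U(Q_1)}{Q_2-Q_1},
\]
with $w=U'(Q_1)$ where $Q_1=Q_2$. This is the slope of a chord of the concave function $U$, so it is nonincreasing. The product $wQ_1Q_2$ is the slope of the chord of $y\mapsto U(-1/y)$ between $-1/Q_1$ and $-1/Q_2$. That function is convex, because its derivative at $y=-1/x$ is $x^2U'(x)$. So $wQ_1Q_2$ is nondecreasing. The function $d=U(Q_2)-U(Q_1)$ has a positive integral over $(0,s)$ and a zero integral over $(0,1)$. Lemma~\ref{l:touch} with $\kappa(x)=x$ shows that (i) fails.

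Suppose now that (i) fails, so that $A_2(s)H_2(s)>A_1(s)H_1(s)$ for some $s$. After rescaling $Q_2$ we may assume that
\begin{equation}\label{e:both}
A_2(s)>A_1(s),\qquad H_2(s)>H_1(s).
\end{equation}
Let $m=Q_2(s)$ and $U(x)=k(x/m)$, with $k$ from \eqref{e:k}. Then $U\in\mathcal U$, and $U$ increases from $0$ to $2$. Denote by $I^-(\lambda)$ and $I^+(\lambda)$ the integrals of $U(\lambda Q_2)-U(Q_1)$ over $(0,s)$ and $(s,1)$. Since $2-1/x\le k(x)\le x$ for all $x>0$,
\[
I^-(1)\ge\frac{A_2(s)-A_1(s)}m>0,\qquad I^+(1)\le m\,[H_1(s)-H_2(s)]<0.
\]
Both functions are continuous and increasing in $\lambda$. Their sum is negative for small $\lambda$ and positive for large $\lambda$, so it vanishes at some $\lambda$. If $\lambda\ge1$, then $I^-(\lambda)>0$. If $\lambda<1$, then $I^-(\lambda)=-I^+(\lambda)>0$. In both cases (ii) fails.
\end{proof}

\begin{corollary}\label{c:lor}
If $F_1\preceq_hF_2$ and $F_2$ has a finite mean, then $F_1$ has a finite mean and $F_1\preceq_LF_2$.
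\end{corollary}

\begin{proof}
If the mean of $F_1$ were infinite, we could rescale $Q_2$ so that $A_2(1/2)>A_1(1/2)$. Lemma~\ref{l:touch} with $w=1$ would then contradict $F_1\preceq_hF_2$. Now take $U(x)=x$ in Theorem~\ref{t:util}.
\end{proof}

The next theorem singles out the relative gap $(Y-X)/Y$ among the comparisons given by $\mathcal K$.

\begin{theorem}\label{t:kappa}
For $\kappa\in\mathcal K$ the following are equivalent.
\begin{enumerate}
\item[(i)] For distributions with finite means, $F_1\preceq_\kappa F_2$ implies $F_1\preceq_LF_2$.
\item[(ii)] The function $\kappa$ is convex.
\item[(iii)] For all distributions in $\mathcal F$, $F_1\preceq_\kappa F_2$ implies $F_1\preceq_hF_2$.
\end{enumerate}
If these conditions hold and $\kappa$ is not affine, then $\preceq_\kappa$ orders strictly fewer pairs than $\preceq_h$.
\end{theorem}

\begin{proof}
Corollary~\ref{c:lor} shows that (iii) implies (i).

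Assume (ii), and suppose that $F_1\preceq_hF_2$ fails. Rescale $Q_2$ so that \eqref{e:both} holds, and put $W=Q_1Q_2$ and $w=\min(1,W(s)/W)$. Then $w$ is nonincreasing and $wW$ is nondecreasing. The two integrals in Lemma~\ref{l:touch} are $A_2(s)-A_1(s)>0$ and $W(s)[H_1(s)-H_2(s)]<0$. Hence $F_1\preceq_\kappa F_2$ fails, which proves (iii).

For the rest we use populations of three persons. Between consecutive multiples of $1/3$, the function $C_\kappa(p;Q)$ is a quadratic polynomial with leading coefficient $-\kappa(1)$. So two such populations need only be compared at $p=1/3$ and $p=2/3$. For $0<x<z<y\le1$ let $F_1$ have incomes $(z,z,1)$ and $F_2$ incomes $(x,y,1)$. The inequality at $1/3$ reads $\kappa(1)+\kappa(z)\ge\kappa(x/y)+\kappa(x)$ and always holds. Therefore
\begin{equation}\label{e:three}
F_1\preceq_\kappa F_2\iff2\kappa(z)\ge\kappa(x)+\kappa(y).
\end{equation}
If $\kappa$ is not convex, then by continuity the right-hand condition holds for some $x<z<y$ with $2z<x+y$. The richest person then has a larger share under $F_1$ than under $F_2$, so (i) fails.

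Finally, if $\kappa$ is convex and not affine, the condition in \eqref{e:three} fails for some $x<y$ and $z=(x+y)/2$. It holds for the identity function, so this pair is ordered by $\preceq_h$ but not by $\preceq_\kappa$.
\end{proof}

For example, the gap $(Y-X)/(Y+X)$, which underlies the index $G_3$ of \cite{PS16}, corresponds to the concave function $\kappa(x)=2x/(1+x)$. Its ordering does not imply the Lorenz ordering.

\begin{remark}\label{r:conv}
No nontrivial weakly continuous curve can satisfy the converse of Corollary~\ref{c:lor}. This is the familiar effect of contamination \cite{BS,CVF02}. If $F_1$ and $F_2$ have compact support in $(0,\infty)$, then
\[
F_1\preceq_L(1-\varepsilon)F_2+\varepsilon\delta_M
\]
for small $\varepsilon$ and all sufficiently large $M$. Indeed, the second Lorenz curve then has the smaller slope on $(0,1-\varepsilon)$ and the larger slope on $(1-\varepsilon,1)$. Hence a weakly continuous functional on $\mathcal F$ that is monotone for $\preceq_L$ is constant. The same example shows that Lorenz ordered pairs are dense in total variation. Thus no test of the hypothesis $F_1\preceq_LF_2$ that is valid for all distributions has power above its level.
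\end{remark}

\section{Nonparametric estimators of the harmonic curves}\label{s:est}

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of a random sample from $F\in\mathcal F$. Let $\widehat F_n$ and $\widehat Q_n$ be the empirical distribution and quantile functions. By \eqref{e:slope}, the plug-in estimator $\widehat{hL}_n=hL(\cdot;\widehat Q_n)$ is the convex polygon with vertices
\[
\widehat{hL}_n\Big(\frac jn\Big)=\frac1{n^2}\Big[j^2+\sum_{i\le j}X_{i:n}\sum_{i>j}\frac1{X_{i:n}}\Big],\qquad j=0,\dots,n.
\]
We write $\|\cdot\|$ for the supremum norm.

\begin{theorem}\label{t:lip}
For all $F_1,F_2\in\mathcal F$,
\[
\|hL(\cdot;Q_1)-hL(\cdot;Q_2)\|\le\|F_1-F_2\|,
\]
and the constant $1$ cannot be reduced. Consequently, for every $F\in\mathcal F$, $n\ge1$ and $\varepsilon>0$,
\begin{equation}\label{e:dkw}
P\big(\|\widehat{hL}_n-hL(\cdot;Q)\|>\varepsilon\big)\le2e^{-2n\varepsilon^2}.
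\end{equation}
\end{theorem}

\begin{proof}
By Fubini's theorem,
\begin{equation}\label{e:AH}
A(p)=\int_0^\infty(p-F(x))_+\,dx,\qquad H(p)=\int_0^\infty(F(y)-p)_+\,\frac{dy}{y^2}.
\end{equation}
Thus $c_i(p)$ is the integral of $(p-F_i(x))_+(F_i(y)-p)_+$ with respect to $y^{-2}dx\,dy$. For $i=1$ the integrand vanishes outside $\{0<x<Q_1(p)\le y\}$, and this set has measure exactly $1$. Restricting the integral for $i=2$ to the same set can only decrease it. For $a,b\ge0$ and real $a',b'$ we have $ab-a'_+b'_+\le b|a-a'|+a|b-b'|$. Hence
\begin{equation}\label{e:fine}
c_1(p)-c_2(p)\le(1-p)\sup_{\{F_1<p\}}|F_1-F_2|+p\sup_{\{F_1\ge p\}}|F_1-F_2|.
\end{equation}
Exchanging the indices gives the bound. For $F_1=\delta_1$ and $F_2=\varepsilon\delta_x+(1-\varepsilon)\delta_1$ with $x<1$, the curves differ at $p=\varepsilon$ by $\varepsilon(1-\varepsilon)(1-x)$, so the constant is sharp. Finally, \eqref{e:dkw} follows from the inequality $P(\|\widehat F_n-F\|>\varepsilon)\le2e^{-2n\varepsilon^2}$ of \cite{Massart}.
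\end{proof}

In particular, replacing a fraction $\varepsilon$ of the data by arbitrary positive values moves the whole curve by at most $\varepsilon$. No bound that tends to zero with $\varepsilon$ holds for $qZ$ or $qD$, which can change by almost $1$ when a small mass is moved between two distant atoms. The interpolated estimators of \cite{JP} correspond to distribution functions within $1/n$ of $\widehat F_n$. They satisfy \eqref{e:dkw} with $\varepsilon+1/n$ on the left-hand side.

For $\eta\in(0,1/2)$ let $F^\eta$ be obtained from $F$ by giving the poorest fraction $\eta$ their arithmetic mean and the richest fraction $\eta$ their harmonic mean.

\begin{corollary}
Given samples of sizes $n_1,n_2$ from $F_1,F_2\in\mathcal F$, let $\widehat\Delta$ be the first empirical $hL$ curve minus the second. For $\alpha\in(0,1)$ put $e=\sum_{i=1}^2\sqrt{\log(4/\alpha)/(2n_i)}$.
\begin{enumerate}
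\item[(i)] The test that rejects $F_1\preceq_hF_2$ when $\min\widehat\Delta<-e$ has level at most $\alpha$. Its power against every alternative tends to $1$ as $n_1,n_2\to\infty$.
\item[(ii)] With probability at least $1-\alpha$, we have $F_1^\eta\preceq_LF_2^\eta$ for every $\eta$ such that $\widehat\Delta\ge e$ on $[\eta,1-\eta]$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{e:dkw}, the error of $\widehat\Delta$ is at most $e$ with probability at least $1-\alpha$, and it tends to zero in probability. This gives (i). Passing from $F$ to $F^\eta$ leaves $A$ and $H$ unchanged on $[\eta,1-\eta]$ and, by \eqref{e:slope}, makes $hL$ linear on the two end intervals. So ordering of the true curves on $[\eta,1-\eta]$ gives $F_1^\eta\preceq_hF_2^\eta$, and Corollary~\ref{c:lor} gives (ii).
\end{proof}

The functional limit theorem of \cite{JP} requires a density and holds away from the endpoints. For the harmonic Lorenz curve neither restriction is needed.

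\begin{theorem}\label{t:clt}
If the support of $F\in\mathcal F$ is an interval, then $\sqrt n\,[\widehat{hL}_n-hL(\cdot;Q)]$ converges in distribution in $C[0,1]$ to the Gaussian process
\[
G(p)=A(p)\int_{Q(p)}^\infty B(F(y))\,\frac{dy}{y^2}-H(p)\int_0^{Q(p)}B(F(x))\,dx,
\]
where $B$ is the standard Brownian bridge and $G(0)=G(1)=0$.
\end{theorem}

\begin{proof}
Put $E_n=\widehat F_n-F$, and let $\Psi$ be the linear map for which $G=\Psi(B\circ F)$. Since $A\le pQ$ and $QH\le1-p$,
\begin{equation}\label{e:psi}
|\Psi(E)(p)|\le(1-p)\sup_{\{F<p\}}|E|+p\sup_{\{F\ge p\}}|E|.
\end{equation}
Thus $\Psi$ is continuous, and $\sqrt n\,\Psi(E_n)$ converges to $G$ by Donsker's theorem. It remains to show that $\|\widehat c_n-c-\Psi(E_n)\|=o_P(n^{-1/2})$.

For $x$ strictly between $Q(p)$ and $\widehat Q_n(p)$, the number $p$ lies between $F(x)$ and $\widehat F_n(x)$. Hence \eqref{e:AH} gives
\[
\Big|\widehat A_n-A+\int_0^QE_n(x)\,dx\Big|\le\|E_n\|\,|\widehat Q_n-Q|,\qquad
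\Big|\widehat H_n-H-\int_Q^\infty\frac{E_n(y)}{y^2}\,dy\Big|\le\|E_n\|\,\Big|\frac1{\widehat Q_n}-\frac1Q\Big|.
\]
As $Q$ is continuous on $(0,1)$, we have $\widehat Q_n\to Q$ uniformly on each interval $[\eta,1-\eta]$, almost surely. Multiplying the two expansions proves the claim on this interval.

For $p\le\eta$, inequalities \eqref{e:fine} and \eqref{e:psi} bound both $|\widehat c_n(p)-c(p)|$ and $|\Psi(E_n)(p)|$ by
\[
\eta\|E_n\|+\sup\{|E_n(x)|:F(x)\le\eta+\|E_n\|\}.
\]
After multiplication by $\sqrt n$, this tends to zero in probability as $n\to\infty$ and then $\eta\to0$, by the asymptotic equicontinuity of the uniform empirical process. The case $p\ge1-\eta$ is symmetric.
\end{proof}

\begin{remark}
The index $hGI(Q)=6\int_0^1[p-hL(p;Q)]\,dp$ takes values in $[0,1)$. The error of its plug-in estimator is at most $6\|\widehat F_n-F\|$, and this estimator is asymptotically normal under the assumption of Theorem~\ref{t:clt}.
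\end{remark}

\section{Examples}\label{s:ex}

If $Q_2/Q_1$ is nondecreasing (the star order), then $Q_1(u)/Q_1(v)\ge Q_2(u)/Q_2(v)$ for $u<v$, so $F_1\preceq_hF_2$. For distributions with finite means, the order $\preceq_h$ therefore lies between the star order and the Lorenz order.

\subsection{Three incomes}
Both inclusions are strict. For the populations $(1,1,2)$ and $(1,10,12)$, the values of $9c$ at $p=1/3$ and $p=2/3$ are $(3/2,1)$ and $(11/60,11/12)$. They are ordered by $\preceq_h$ but not by the star order. For $(1,2,2)$ and $(1,1,3)$ the values are $(1,3/2)$ and $(4/3,2/3)$. They are ordered by $\preceq_L$ but not by $\preceq_h$.

\subsection{The Dagum distribution}
For the family used in \cite{JP}, we have $Q(p)=\sigma(p^{-1/b}-1)^{-1/a}$ and
\[
(\log Q)'(p)=\frac1{ab\,p\,(1-p^{1/b})}.
\]
The factor $1-p^{1/b}$ decreases in $b$, while $b(1-p^{1/b})$ increases in $b$. Hence $a_1\ge a_2$ and $a_1b_1\ge a_2b_2$ imply the star order, and so $F_1\preceq_hF_2$, whether or not the means are finite. For $a_1,a_2>1$ these two inequalities are necessary and sufficient for $F_1\preceq_LF_2$ \cite{Kleiber}. On this family the harmonic curve therefore reproduces the Lorenz order exactly and extends it to infinite means.

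\section{Concluding remarks and open questions}\label{s:end}

Robustness does not force an inequality curve to lose information about the distribution or to disagree with the Lorenz order. These losses come from making the measure of location robust inside each group. With the arithmetic mean for the poor and the harmonic mean for the rich they disappear, and the curve can be estimated uniformly over all distributions. The remaining cost is that some Lorenz ordered pairs are left unordered, which Remark~\ref{r:conv} shows to be unavoidable.

Theorem~\ref{t:neg2} covers smooth M-functionals, and we do not claim it for every robust measure of location. It would be useful to describe all pairs $S,T$ for which $Z_{S,T}$ determines the distribution. Narrower confidence bands near $p=0$ and $p=1$, and estimation from grouped or weighted data, are other natural questions.

\end{document}
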